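\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[1]{\left\langle#1\right\rangle}
\newcommand{\n}{\mathfrak{n}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\title{Normalization effects on the variance of fully trained\\ deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a network with two hidden layers of $N_1$ and $N_2$ units, normalized by $N_1^{-\gamma_1}$ and $N_2^{-\gamma_2}$ and trained by stochastic gradient descent. A finite-time expansion of Yu and Spiliopoulos suggests that the variance of the output is smallest at the mean-field scaling $\gamma_1=\gamma_2=1$ and depends little on $\gamma_1$. We construct an example, under their assumptions and with their learning rates, in which both conclusions fail for the fully trained network. Let $N_1=N_2=N$ and let one label range over a fixed interval. For every $\gamma_2\in(1/2,1)$, the variance at a test input obeys the bound $O(N^{1-2\gamma_2})$ that their expansion predicts. For $\gamma_2=1$, it is of exact order $N^{2\gamma_1-2}$ for the worst label and $N^{\gamma_1-3/2}$ on average. It therefore increases with $\gamma_1$, and at the mean-field scaling the worst-case variance does not tend to zero, although the training loss does. We obtain matching upper and lower bounds for arbitrary ratios of the two widths.
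\end{abstract}

\section{Introduction}

A neural network trained by stochastic gradient descent (SGD) depends on its random initialization and on the order of the samples. For wide networks this randomness is expected to average out. Limit theorems confirm this on bounded time intervals, both in the kernel scaling \cite{NTK} and in the mean-field scaling \cite{MMN,SS,NP}. The size of the remaining fluctuations is one criterion for choosing a scaling.

Yu and Spiliopoulos \cite{YS} apply this criterion to the network
\begin{equation}\label{net}
g_\theta(x)=\frac{1}{N_2^{\gamma_2}}\sum_{i=1}^{N_2}C^i\sigma(Z^{2,i}(x)),\qquad
Z^{2,i}(x)=\frac{1}{N_1^{\gamma_1}}\sum_{j=1}^{N_1}W^{2,j,i}\sigma(W^{1,j}x).
\end{equation}
At each step a training pair $(x,y)$ is drawn uniformly and independently of the past. Every parameter then moves by $(y-g_\theta(x))\,\partial g_\theta(x)$ times the learning rate of its layer. These rates are
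\begin{equation}\label{rates}
\alpha_C=N_2^{2\gamma_2-2},\qquad \alpha_{W,1}=N_1^{2\gamma_1-1}N_2^{2\gamma_2-3},\qquad \alpha_{W,2}=N_1^{2\gamma_1-1}N_2^{2\gamma_2-2}.
\end{equation}
For $\gamma_1,\gamma_2\in(1/2,1)$, fixed $N_1$ and $O(N_2)$ steps, they expand the output as $N_2\to\infty$. The leading random term has variance of order $N_2^{1-2\gamma_2}$, and $\gamma_1$ enters only through bounded coefficients. From this and from experiments they conclude that $\gamma_1=\gamma_2=1$ is the best choice, and that the inner exponent matters less than the outer one. The mean-field scaling is recommended on similar grounds for shallow networks \cite{YSshallow} and for actor-critic algorithms \cite{GSS}.

Our purpose is to determine whether these conclusions can be extended to a network that is trained until it fits its data. Write $N=\min(N_1,N_2)$. We give an example with two training points in which, for the worst label in a fixed interval, the final prediction $g_\infty$ at a test input satisfies
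\begin{equation}\label{informal}
\Var g_\infty\lesssim N_1^{1-2\gamma_1}N_2^{1-2\gamma_2}+\frac1N\quad\text{if }\gamma_2<1,
\qquad
\Var g_\infty\asymp\min\left\{1,\frac{N_1^{2\gamma_1-1}}{N}\right\}\quad\text{if }\gamma_2=1 .
\end{equation}
Thus the behavior is discontinuous at $\gamma_2=1$, and at that value the inner exponent determines the order of the variance.

The mechanism is as follows. At initialization the pre-activations $Z^{2,i}$ form a cloud of radius $\epsilon=N_1^{1/2-\gamma_1}$. The randomness of the first layer and of the samples displaces the whole cloud by about $N^{-1/2}$, whatever the value of $\gamma_1$. When $\gamma_2=1$ the cloud travels a distance of order one, and in our example it meets a saddle point, which divides it in two. The proportion of neurons on each side fluctuates by $N^{-1/2}/\epsilon$. The network fits the data whatever the proportion, but its prediction elsewhere depends on it. A stronger inner normalization shrinks the cloud without shrinking the common displacement, and so it increases the variance.

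Several earlier results are close to ours. The collapse of the cloud under i.i.d.\ initialization is described in \cite{NP}. For $\gamma_2=1$ and an untrained first layer, Chen, Vanden-Eijnden and Bruna \cite{CVB} find one limiting regime for $\gamma_1=1/2$ and one for all $\gamma_1>1/2$. Formula \eqref{informal} distinguishes the exponents inside the second regime. The long-time fluctuation bounds of \cite{CRBV,PN} take the width to infinity first, while \cite{GWB,GB} give long-time upper bounds for shallow networks of finite width under stability or loss-decay assumptions.

The closest lower bounds that we know are those of Wang and Yang \cite{WY}. They construct shallow networks in which a sampling imbalance is amplified until the predictions on the training set differ from their limit by a negative power of $\log N$. One of their examples also tunes a single parameter, and they show that adding enough spread to the initial weights suppresses the effect. The same competition between a common perturbation and a spread appears here. Their discrepancy is transient and tends to zero with the width. Ours remains after training, can be of order one, and is governed by a spread that the normalization itself produces. The analysis of an exit from a saddle point under small noise is classical, see \cite{Kifer,Bakhtin}, and our argument for $\gamma_2<1$ is a form of the lazy training argument of \cite{COB}.

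Section \ref{S:main} describes the example and states the results. Section \ref{S:compare} compares the normalizations, and Section \ref{S:concl} concludes. Appendix \ref{A:apriori} contains a-priori bounds, and Appendix \ref{A:saddle} constructs the trajectory that reaches the saddle. The case $\gamma_2<1$ is treated in Appendix \ref{A:lazy} and the case $\gamma_2=1$ in Appendices \ref{A:passage} and \ref{A:final}.

\section{Assumptions and main results}\label{S:main}

The following example is used throughout. The constant $Y$ is fixed in Proposition \ref{P:saddle}.

\begin{assumption}\label{ass}
\begin{enumerate}
\item The activation is $\sigma(z)=\frac{4}{3\sqrt3}\sin z\,(1+\cos z)$.
\item The training inputs are $x^{(1)}=(1,0)$ and $x^{(2)}=(0,1)$, with labels $y_1=y$ and $y_2=2Y$. The test input is $x^*=(2,0)$.
\item The initial parameters are independent. Each $C^i_0$ and $W^{2,j,i}_0$ is a uniform random sign. Each $W^{1,j}_0$ is a uniform random sign times one of $(\frac\pi3,\pi)$, $(\pi,\frac\pi3)$, $(\frac\pi3,\frac\pi3)$, chosen independently with probabilities $p=(\frac12,\frac14,\frac14)$.
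\end{enumerate}
\end{assumption}

The activation is smooth, bounded and non-polynomial, the inputs have distinct directions, and the initial laws are centered and compactly supported. Hence Assumptions 2.1 and 2.2 of \cite{YS} hold. The covariance of the first-layer features on the training set is
\[
K=K(p)=\begin{pmatrix}p_1+p_3&p_3\\p_3&p_2+p_3\end{pmatrix}=\frac14\begin{pmatrix}3&1\\1&2\end{pmatrix}.
\]
For $\gamma_1>1/2$ the kernel $A^{N_1}$ of \cite{YS} converges to the positive definite matrix $\sigma'(0)^2K$, so the example does not rely on a degenerate kernel.

For $\gamma_2=1$ we compare the network with the deterministic mean-field equation
\begin{equation}\label{flow}
\dot c=\sum_{a=1}^2r_a\sigma(z_a),\qquad
\dot z=cK\begin{pmatrix}r_1\sigma'(z_1)\\r_2\sigma'(z_2)\end{pmatrix},\qquad
r_a=y_a-\ip{c\sigma(z_a)},\qquad (c,z)(0)=(1,\epsilon\xi).
\end{equation}
Here $\ip{\cdot}$ is the average over $\xi\sim\mathcal N(0,K)$, and we call $\epsilon\ge0$ the spread. For $\epsilon=0$, \eqref{flow} is an ordinary differential equation in $\R^3$. Put $z_*=\pi/3$.

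\begin{proposition}\label{P:saddle}
There are $Y>0$ and $y_*\in(0.99Y,1.01Y)$ such that the solution of \eqref{flow} with $\epsilon=0$ and $y=y_*$ converges to the saddle point $X_*=(Y+y_*/2,z_*,z_*)$.
\end{proposition}

The final prediction of \eqref{flow} changes by an amount of order one when the label crosses a window of width $\epsilon$ around $y_*$.

\begin{proposition}\label{P:Gamma}
There are $\nu_0,\kappa_0,A_0,C>0$, a number $\Gamma_*$ and a sign $\varsigma$ with the following properties. If $0<\epsilon+|y-y_*|\le\nu_0$, then $r(t)\to0$ and
\[
\Gamma_\epsilon(y)=\lim_{t\to\infty}\ip{c\,\sigma(z_1/3)}
\]
exists. In this range $|\Gamma_\epsilon|\le C$, the function $\Gamma_\epsilon$ is $C/\epsilon$-Lipschitz when $\epsilon>0$, and
\begin{equation}\label{jump}
\pm\varsigma\,(\Gamma_\epsilon(y)-\Gamma_*)\ge\kappa_0\qquad\text{whenever }\pm(y-y_*)\ge A_0\epsilon .
\end{equation}
\end{proposition}

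We now return to the network \eqref{net}, trained with the rates \eqref{rates}. Let $g_k$ be its output after $k$ steps, and set
\[
I=[y_*-\tfrac{\nu_0}2,\,y_*+\tfrac{\nu_0}2],\qquad N=\min(N_1,N_2),\qquad \epsilon=N_1^{1/2-\gamma_1},\qquad \nu_N=\epsilon+N^{-1/2}.
\]
Fix a sufficiently large constant $R$. We say that \emph{training succeeds} if $g_k(x^{(a)})\to y_a$ for $a=1,2$ and $g_k(x^*)$ converges to a point of $(-R,R)$. We define $g_\infty$ as the projection of $\limsup_kg_k(x^*)$ onto $[-R,R]$. The projection has no effect when training succeeds, and it prevents very rare runs from dominating the variance.

We write $\Var_y$ for the variance over the initialization and the samples when the first label is $y$. The theorems hold for all sufficiently large $N$, with no condition on $N_1/N_2$. Constants do not depend on $y$, $N_1$ or $N_2$.

\begin{theorem}\label{T:lazy}
Let $\gamma_1\in(1/2,1]$ and $\gamma_2\in(1/2,1)$. Uniformly in $y\in I$, training succeeds with probability tending to one, and
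\[
\Var_y g_\infty\le C\left(N_1^{1-2\gamma_1}N_2^{1-2\gamma_2}+N^{-1}\right).
\]
\end{theorem}

\begin{theorem}\label{T:main}
Let $\gamma_1\in(1/2,1]$ and $\gamma_2=1$. Uniformly in $y\in I$, training succeeds with probability tending to one, and
\begin{equation}\label{upper}
\Var_yg_\infty\le\frac{C}{N(\nu_N+|y-y_*|)^2}.
\end{equation}
Conversely,
\begin{equation}\label{lower}
\int_{|y-y_*|\le(A_0+1)\nu_N}\Var_yg_\infty\,dy\ge\frac{1}{CN\nu_N}.
\end{equation}
In particular,
\[
\sup_{y\in I}\Var_yg_\infty\asymp\min\left\{1,\frac{N_1^{2\gamma_1-1}}N\right\},\qquad
\int_I\Var_yg_\infty\,dy\asymp\min\left\{\frac1{\sqrt N},\frac{N_1^{\gamma_1-1/2}}N\right\}.
\]
If $N_1^{2\gamma_1-1}\ge N$, then $\Var_{y_*}g_\infty\ge1/C$ for the fixed label $y_*$.
\end{theorem}

The lower bounds follow from a description of the fluctuations. To leading order, all the randomness acts as a perturbation of one label.

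\begin{theorem}\label{T:shift}
Let $\gamma_1\in(1/2,1]$ and $\gamma_2=1$. There are random variables $\Xi_1$, a function of the initial first layer, and $\Xi_2$, a function of the order of the samples, which do not depend on $y$ or $\gamma_1$ and have the following properties. Each $\sqrt{N_i}\,\Xi_i$ converges in distribution to a centered Gaussian with positive variance. For every $A<\infty$, uniformly in $|y-y_*|\le A\nu_N$,
\[
g_\infty=\Gamma_\epsilon(y+\Xi_1+\Xi_2)+o_{\P}\!\left(\frac1{\sqrt N\,\nu_N}\right).
\]
\end{theorem}

\begin{remark}\label{R:cond}
The expansion of \cite{YS} treats the initial first layer as given. Conditioning does not remove the effect. If $N_2\le N_1$, then \eqref{lower} also holds for the expected conditional variance given all the initial parameters. If $N_1\le N_2$, it holds given the order of the samples.
\end{remark}

\section{Comparison of the normalizations}\label{S:compare}

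\subsection{Equal widths}

For $N_1=N_2=N$, Theorems \ref{T:lazy} and \ref{T:main} give the following orders for the variance.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
& worst label in $I$ & average over $I$\\\hline
$\gamma_2<1$ & $O(N^{-\min(1,\,2\gamma_1+2\gamma_2-2)})$ & $O(N^{-\min(1,\,2\gamma_1+2\gamma_2-2)})$\\
$\gamma_2=1$ & $\asymp N^{2\gamma_1-2}$ & $\asymp N^{\gamma_1-3/2}$
\end{tabular}
\end{center}
The mean-field scaling is the only point of $(1/2,1]^2$ at which the worst-case variance fails to vanish. The last column shows that the ordering does not require an exactly tuned label. If the label is drawn uniformly from $I$, then for every $\gamma_1$ the choice $\gamma_2=1$ loses a power of $N$ against a slightly smaller $\gamma_2$, and the loss grows with $\gamma_1$.

None of this is visible on bounded time intervals. For $\gamma_2=1$ and $O(N_2)$ steps, the variance is $O(1/N)$ for every $\gamma_1\in(1/2,1]$, by \eqref{finite} and Lemma \ref{L:init} below. The differences arise after a number of steps of order $N_2\log N$.

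\subsection{Unequal widths}

Let $\gamma_2=1$. For every $N_2\ge N_1$ the worst-case variance is of order $N_1^{2\gamma_1-2}$, so widening the outer layer alone does not reduce it. For $N_1\ge N_2$ it is of order $\min\{1,N_1^{2\gamma_1-1}/N_2\}$, so widening the inner layer alone increases it. For every $\gamma_1>1/2$ it reaches order one when $N_1\ge N_2^{1/(2\gamma_1-1)}$. This asymmetry has the same direction as the preference for $N_2>N_1$ in the experiments of \cite{YS}, although we do not claim that it explains them.

\section{Conclusions}\label{S:concl}

In the example above, the variance bound suggested by \cite{YS} persists through the whole of training for every $\gamma_2\in(1/2,1)$, up to a term $1/N_1$. It cannot be extended to $\gamma_2=1$. There the fully trained network need not concentrate at all, and the order of its variance is an increasing function of the inner exponent. Any theorem asserting that the mean-field scaling minimizes the variance of trained deep networks therefore needs hypotheses beyond those of \cite{YS}, and a uniformly positive definite kernel is not enough.

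The example has limitations. The activation is not monotone, and we do not know whether the effect occurs for $\tanh$. The first layer starts at critical points of $\sigma$, so SGD does not move it. Finally, the large variance is confined to labels within $O(\nu_N)$ of $y_*$, and for each fixed $y\ne y_*$ in $I$ it is eventually $O(1/N)$. When $N_1^{2\gamma_1-1}\ll N$, the label that realizes our worst-case lower bound may depend on the widths.

\appendix

\section{A-priori Bounds}\label{A:apriori}

The letters $C$ and $\kappa$ denote large and small positive constants that may change from line to line. Since $\sigma'(z)=\frac4{3\sqrt3}(2\cos z-1)(1+\cos z)$, the critical points of $\sigma$ modulo $2\pi$ are $\pm z_*$ and $\pi$, with values $\pm1$ and $0$. Moreover,
\begin{equation}\label{sigma}
\sigma'>0\text{ on }[0,z_*),\qquad\sigma''(z_*)=-2,\qquad\operatorname{dist}(\sigma(z),\{0,\pm1\})\le C|\sigma'(z)|.
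\end{equation}
The last inequality follows by Taylor expansion at the critical points and periodicity.

\subsection{Evolution of the Pre-limit Process}

The gradient in $W^{1,j}$ contains the factor $\sigma'(W^{1,j}x^{(a)})=0$, so the first layer is constant. Up to sign, its three types of units have features $(1,0)$, $(0,1)$ and $(1,1)$. Let $\hat p$ be their empirical frequencies and $\hat K=K(\hat p)$. Since $\sigma(2\pi/3)=1/3$ and $\sigma(2\pi)=0$, we have $Z^{2,i}(x^*)=Z^{2,i}(x^{(1)})/3$ at all times.

A \emph{state} is a function $X=(c,z_1,z_2)$ on a probability space of neurons, with average $\ip\cdot$. Put $\rho=N_2^{1-\gamma_2}$ and $P=\diag(1,K)$, and define
\begin{gather*}
\phi_a=c\sigma(z_a),\qquad\phi_*=c\sigma(z_1/3),\qquad g_a=\rho\ip{\phi_a},\qquad g_*=\rho\ip{\phi_*},\qquad r_a=y_a-g_a,\\
F_a=\rho^{-1}r_aP\nabla\phi_a,\qquad F=F_1+F_2,\qquad G=F_1-F_2,\qquad\Theta_{ab}=\ip{\nabla\phi_a\cdot P\nabla\phi_b}.
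\end{gather*}
We write $\Theta=(\Theta_{ab})_{a,b=1,2}$. A hat means that $K$ is replaced by $\hat K$.

Describe neuron $i$ by $X^N=C_0^i\,(C^i,Z^{2,i}(x^{(1)}),Z^{2,i}(x^{(2)}))$. As $\sigma$ is odd, $g_1,g_2,g_*$ are the outputs of the network. By \eqref{rates}, a step on the sample $a$ adds $2h\hat F_a(X^N)$, where $h=1/(2N_2)$. Place step $k$ at time $kh$ and interpolate linearly. Then
\begin{equation}\label{sgd}
\dot X^N_t=\hat F(X^N_{[t]})+\omega(t)\hat G(X^N_{[t]}),\qquad X_0^N=(1,\epsilon\tilde\xi),
\end{equation}
where $[t]$ is the last grid time and $\omega$ is an independent uniform sign on each step.

A \emph{flow} is a solution of $\dot X=F(X)$ with $X_0=(1,\epsilon\xi)$, for some spread $\epsilon\ge0$ and some label. For $\rho=1$ this is \eqref{flow}. Flows exist for all time, since $|\dot c|\le C(1+\ip{|c|})$. Along a flow,
\begin{equation}\label{ntk}
\dot r=-\Theta r,\qquad\dot g_*=\Theta_{*1}r_1+\Theta_{*2}r_2.
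\end{equation}

\subsection{The Size of the Randomness}

We place $X^N$ and the flows on one space of neurons, by an optimal $W_1$ coupling $(\tilde\xi,\xi)$ of the empirical law of $\tilde\xi$ with $\mathcal N(0,K)$. Define
\begin{gather*}
w=1+|\xi|+|\tilde\xi|,\qquad\|f\|_\ell=\ip{e^{\ell w}|f|},\\
\beta(t)=\int_0^te^{s-t}\omega(s)\,ds,\qquad\n=h+|\hat p-p|+\sup_{t\ge0}\frac{|\beta(t)|}{1+t}.
\end{gather*}
In statements that involve flows only, we take $\tilde\xi=\xi$.

\begin{lemma}\label{L:init}
We have $\E\n^4\le CN^{-2}$ and $\E\langle|\tilde\xi-\xi|\rangle^2\le CN^{-1}\log^2N$. The event
\[
\Omega_N=\left\{\langle e^{\kappa w^2}\rangle\le C,\ \n\le N^{-1/4}\right\}
\]
has probability at least $1-C/N$. For every $\ell$, $\E[\|\epsilon(\tilde\xi-\xi)\|_\ell^2;\Omega_N]=o(1/N)$.
\end{lemma}

\begin{proof}
At grid times $e^t\beta(t)$ is a martingale. The inequalities of Doob and Khintchine give $\E\sup_{[j,j+1]}|\beta|^4\le Ch^2$ for every $j$. Summing with the weights $(1+j)^{-4}$, and using $\E|\hat p-p|^4\le CN_1^{-2}$, gives the first bound.

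Given the first layer, the $N_2$ values of $\tilde\xi$ are independent copies of
\[
\sqrt{\hat p_1}\,S_1(1,0)+\sqrt{\hat p_2}\,S_2(0,1)+\sqrt{\hat p_3}\,S_3(1,1),
\]
where the $S_j$ are independent normalized sums of $N_1\hat p_j$ signs. A normalized sum of $m$ signs is within $Cm^{-1/2}$ of a standard Gaussian in $W_1$ \cite{Esseen}. Hence the conditional law is within $C(N_1^{-1/2}+|\hat p-p|)$ of $\mathcal N(0,K)$. For a law on $\R^2$ with bounded third moment, the expected $W_1$ distance to the empirical law of $m$ samples is at most $Cm^{-1/2}\log(1+m)$ \cite[Theorem 1]{FG}. The variance of this distance is $O(1/m)$ by the Efron--Stein inequality. This proves the second bound.

The variables $\tilde\xi$ are uniformly sub-Gaussian, so the inequalities of Chebyshev and Markov bound $\P(\Omega_N^c)$. On $\Omega_N$, H\"older's inequality gives
\begin{equation}\label{holder}
\|f\|_\ell\le C_{\ell,\vartheta}\ip{|f|}^{1-\vartheta}\qquad\text{if }|f|\le Cw,\quad0<\vartheta<1.
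\end{equation}
Since $\epsilon\le N^{1/2-\gamma_1}$, the last claim follows by taking $\vartheta$ small.
\end{proof}

We remove the sampling noise by a change of variables that is standard in averaging theory, see \cite{KY}. Let $\tilde X=X^N-\beta\hat G(X^N)$ and $t_N=N^{1/8}$. Quantities evaluated at $\tilde X$ carry a tilde.

\begin{lemma}\label{L:noise}
Fix $B$ and let $N$ be large. On $\Omega_N$, for $s\le t\le t_N$, and as long as $|\tilde r|+\ip{\tilde c^2}\le B$,
\begin{gather}
|\tilde X-X^N|+\left|\tfrac{d}{dt}\tilde X-F(\tilde X)\right|\le C_B\,\rho^{-1}\n(1+t)(1+\tilde c^2)|\tilde r|,\label{defect}\\
|\tilde c_t-\tilde c_s|\le1+C\int_s^t|\tilde r|,\qquad
|\tilde z_t-\tilde z_s|\le C\Big(1+\int_s^t|\tilde r|\Big)\sup_{[s,t]}(1+|\tilde c|).\label{crude}
\end{gather}
The constant in \eqref{crude} does not depend on $B$.
\end{lemma}

\begin{proof}
Since $\dot\beta=\omega-\beta$,
\begin{equation}\label{change}
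\tfrac d{dt}\tilde X=\hat F(X^N_{[t]})+\omega\left[\hat G(X^N_{[t]})-\hat G(X^N_t)\right]+\beta\hat G(X^N_t)-\beta\tfrac d{dt}\hat G(X^N_t).
\end{equation}
At every state, $|\hat F_a|\le C\rho^{-1}(1+|c|)|r|$. Suppose that $|r|+\ip{c^2}\le B+1$ and that each neuron is displaced by at most $\eta\rho^{-1}(1+|c|)|r|$, with $\eta$ small. Then $r$ changes by at most $C_B\eta|r|$, and $\hat F_a$ changes by at most $C_B\eta\rho^{-1}(1+c^2)|r|$.

Apply this within a step, with $\eta\le Ch$, and to $\tilde X-X^N$, with $\eta=C|\beta|$. Together with $|\hat K-K|\le C\n$, this gives \eqref{defect}. Since $\n(1+t)\le2N^{-1/8}$, the residuals at $X^N_{[t]}$, $X^N_t$ and $\tilde X_t$ have norms within a factor two of one another, and the bound $B+1$ for $X^N$ persists by continuity. Integrating \eqref{sgd} now gives \eqref{crude}.
\end{proof}

By a \emph{perturbed flow} $\tilde X$ we mean either this process, on $\Omega_N$, or a flow. In the second case we set $\n=0$ and $t_N=\infty$, and \eqref{crude} still holds.

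\section{Proof of Proposition \ref{P:saddle}}\label{A:saddle}

Here $\rho=1$ and $\epsilon=0$. Along a solution $\bar X$ in $\R^3$, with residual $\bar r$, set
\[
D=\sum_a\bar r_aP\nabla^2\phi_a(\bar X),\qquad H=\sum_aP\nabla\phi_a(\bar X)\nabla\phi_a(\bar X)^{T}.
\]
The linearization of $F$ at $\bar X$, acting on functions of the neuron, is $V\mapsto DV-H\ip V$. We prove the proposition together with four transversality properties.

\begin{lemma}\label{L:saddle}
For large $Y$ there is $y_*\in(0.99Y,1.01Y)$ for which $\bar X_t\to X_*$ and the solutions of the following problems are unbounded on $[0,\infty)$:
\begin{enumerate}
\item[(i)] $\dot V=(D-H)V+\partial_yF(\bar X)$, \ $V_0=0$;
\item[(ii)] $\dot V=(D-H)V+(\partial_{p_1}-\partial_{p_3})F(\bar X)$, \ $V_0=0$;
\item[(iii)] $\dot V=(D-H)V$, \ $V_0=G(\bar X_0)$;
\item[(iv)] $\dot V=DV$, \ $V_0=G(\bar X_0)$.
\end{enumerate}
\end{lemma}

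\begin{proof}
Write $y=\theta Y$. After multiplication by constants, (i) is the variation in $\theta$, and (iii) and (iv) start from $(0,K(\theta,-2)^T)$. In (iv) the residual is not varied. Put
\[
b=c/Y,\qquad u_a=z_*-z_a,\qquad u=u_2,\qquad q=u_1/u_2,\qquad m_a=\frac{r_a\sigma'(z_a)}{Yu_a}.
\]
The $m_a$ are smooth functions of $(b,u,q,\theta)$, including at $u=0$. With $ds=cY\,dt$,
\begin{gather*}
\frac{d\log c}{ds}=\frac1{c^2}\sum_a\frac{r_a}{Y}\sigma(z_a),\qquad\frac{du}{ds}=-Uu,\qquad\frac{dq}{ds}=Q,\\
U=K_{12}m_1q+K_{22}m_2,\qquad Q=m_2(K_{22}q-K_{12})-m_1q(K_{11}-K_{12}q).
\end{gather*}
Variations are taken at fixed $t$ and parametrized by the clock $s$ of the base solution.

\emph{Step 1: a tube.} At $u=0$ and $\theta=1$,
\[
2Q=(2-b)(2q-1)-(1-b)q(3-q),\qquad2U=(1-b)q+2(2-b).
\]
Let $0\le b\le8/5$. Then $Q<0$ at $q=0$ and $2Q=b$ at $q=1$, while $2Q=(q-1)(q+2)$ for $b=0$. Hence $Q$ has a simple root $\bar q(b)\in(0,1]$, smooth in $b$, at which $\partial_qQ>0$ and $U\ge1/10$. For $b=3/2$ we have $\bar q<1/4$, so that $\partial_qQ>9/8$ and $U<1/2$ at the root.

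Consider the tube
\[
\mathcal T=\{c\ge1/\eta,\ b\le8/5,\ 0<u\le\eta,\ |q-\bar q(b)|\le\delta_0\},
\]
for $|\theta-1|\le\eta$ and $Y\ge1/\eta$. Choose $\delta_0$ small and then $\eta<1/100$ much smaller. In $\mathcal T$ we have $\partial_qQ\ge\mu$ and $U\ge\mu$, with $\mu>0$ independent of $\eta$. Near $b=3/2$ we also have $\frac12\partial_qQ-U\ge\mu$. Since $\dot c/Y=\theta+2-2b+O(u^2)$ and $db/ds=O(1/Y)$, a solution can leave $\mathcal T$ only through the two faces $q-\bar q(b)=\pm\delta_0$, and it crosses them strictly outwards. A solution that stays in $\mathcal T$ has $u\to0$ and $c\to(y_1+y_2)/2$, so it converges to the saddle.

\emph{Step 2: a cone.} For any of the four variations put $n=1+|\delta\log c|+|\delta u|$. In $\mathcal T$,
\[
\frac{d\,\delta q}{ds}=(\partial_qQ+O(\eta))\,\delta q+O(n),\qquad\frac{dn}{ds}\le C\eta(n+|\delta q|).
\]
The constants do not depend on $\eta$ or $Y$. This includes (iv), because the derivative of $r/Y$ in $q$ is $O(u)$. Choose $L$ large and then decrease $\eta$. The cone $|\delta q|\ge Ln$ is then invariant, and in it $\frac d{ds}\log|\delta q|\ge\frac12\partial_qQ$. Along a solution that stays in $\mathcal T$, a variation in the cone eventually satisfies $\frac d{ds}\log|u\,\delta q|\ge\mu$. It is unbounded, because $u\,\delta q=\delta u_1-q\,\delta u_2$.

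\emph{Step 3: the limit $Y=\infty$.} On bounded intervals of the time $Yt$, the equation and its variations converge as $Y\to\infty$ to those with $b=0$ and $r/Y=(\theta,2)$. Take $\theta=1$. Since $K(1,2)^T=\frac54(1,1)^T$, the limiting solution has $z_1=z_2=\zeta$, where $d\zeta/ds=\frac54\sigma'(\zeta)$. Thus $q=1$, $u\asymp\sigma'(\zeta)$ decays exponentially in $s$, and $c^2\sim6s$. The variations satisfy
\[
\frac{d\,\delta z}{ds}=\sigma''(\zeta)K\diag(1,2)\,\delta z+\sigma'(\zeta)\left[\delta\big(K(\theta,2)^T\big)+\tfrac54(1,1)^T\delta\log c\right]
\]
and $\frac d{ds}\delta\log c=O(c^{-2})(1+|\delta\log c|+|\delta z|)$. The eigenvalues of $K\diag(1,2)$ are $5/4$ and $1/2$, and $\sigma''(\zeta)\to-2$. Hence $n$ grows at most polynomially in $s$.

The vector $(1,-1)$ is a left eigenvector for the eigenvalue $1/2$. Therefore $J=\delta z_1-\delta z_2$ is given by
\[
J(s)=\sigma'(\zeta)^{2/5}\left[\sigma'(0)^{-2/5}J(0)+f\int_0^s\sigma'(\zeta)^{3/5}\right],\qquad f=\delta(p_1\theta-2p_2).
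\]
In cases (i) and (ii), $J(0)=0$ and $f$ equals $1/2$ and $1$. In cases (iii) and (iv), $f=0$ and $J(0)=p_1+2p_2=1$. In all four cases $|\delta q|=|J|/u\asymp u^{-3/5}$ grows exponentially. We can thus fix a time at which the limiting solution is in the interior of $\mathcal T$ and all four variations satisfy $|\delta q|>2Ln$.

\emph{Step 4: shooting.} These strict inequalities persist for $|\theta-1|\le\eta'$ and large $Y$, if $\eta'$ is small. For $Y=\infty$ and $\theta=1\pm\eta'$, the values of $q-1$ at the fixed time have opposite signs and modulus at least $L\eta'$. When $b=0$ and $\theta=1$, $Q$ vanishes at $q=1$ for every $u$. So for these two solutions $\frac d{ds}|q-1|\ge\mu|q-1|-C\eta'$ in $\mathcal T$. As $L$ is large, they leave through opposite faces, and the same holds for large finite $Y$.

The sets of $\theta\in[1-\eta',1+\eta']$ whose solutions leave through each face are relatively open, disjoint and nonempty. Hence some $\theta_*$ gives a solution that never leaves. Steps 1 and 2 prove the lemma with $y_*=\theta_*Y$.
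\end{proof}

We fix such $Y$, $y_*$ and $\bar X$. At $X_*=(c_*,z_*,z_*)$ the matrices $D$ and $H$ equal
\[
D_*=\diag(0,M),\qquad H_*=\diag(2,0,0),\qquad M=\frac{c_*(2Y-y_*)}4\begin{pmatrix}3&-1\\1&-2\end{pmatrix}.
\]
The eigenvalues of $M$ are $\lambda>0$ and, as $Y$ is large, $\lambda_-<-2$. The unstable eigenvector is $\mathbf e=(0,1,e_2)$, with $e_2=(5-\sqrt{21})/2<1$. The equilibrium is hyperbolic, so $\bar X_t\to X_*$ exponentially.

We use Levinson's theorem \cite[Chapter 3, Theorem 8.1]{CL} in the following form. If a coefficient matrix differs by an integrable function from a constant matrix with distinct real eigenvalues $\mu$ and eigenvectors $v_\mu$, then the linear system has a basis of solutions $e^{\mu t}(v_\mu+o(1))$. It applies to both $D$ and $D-H$. In particular, their propagators from $s$ to $t\ge s$ are $O(e^{\lambda(t-s)})$.

For $D-H$, the dual basis vectors and their derivatives are $O(e^{-\mu t})$. Let $\psi(t)$ be the one with $\mu=\lambda$. If $\dot V=(D-H)V+f$ with $f$ bounded, then variation of constants gives
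\begin{equation}\label{melnikov}
e^{-\lambda t}V_t\to\Big(\psi(0)\cdot V_0+\int_0^\infty\psi\cdot f\,dt\Big)\mathbf e,
\end{equation}
and $V$ is bounded if the coefficient vanishes. Likewise, if $\dot V=DV$ and $V_0=(0,\xi)$, then $e^{-\lambda t}V_t\to(\psi^\circ\cdot\xi)\mathbf e$ for a fixed $\psi^\circ\in\R^2$, and $V$ is bounded if $\psi^\circ\cdot\xi=0$. Lemma \ref{L:saddle} therefore yields
\begin{equation}\label{transv}
m:=\int_0^\infty\psi\cdot\partial_yF\,dt\ne0,\qquad\int_0^\infty\psi\cdot(\partial_{p_1}-\partial_{p_3})F\,dt\ne0,\qquad\psi(0)\cdot G(\bar X_0)\ne0,\qquad\psi^\circ\ne0,
\end{equation}
where the derivatives of $F$ are evaluated along $\bar X$.

\section{Proof of Theorem \ref{T:lazy}}\label{A:lazy}

We first show that perturbations are amplified by only a bounded factor while the kernel stays positive definite. The next two lemmas hold for every $\rho\ge1$ and will also be used for $\gamma_2=1$.

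\begin{lemma}\label{L:end}
For every $B$ there are $\ell,C,\kappa>0$ with the following property. Let $X$ be a flow and $\tilde X$ a perturbed flow, possibly with different labels. Suppose that $\Theta_t\ge B^{-1}$ for all $t\ge T$, that $|r_T|\le B$, and that $|c_T|+|\tilde c_T|\le Bw$. If
\[
\mathcal E_T:=\|\tilde X_T-X_T\|_\ell+|\tilde r_T-r_T|+|\tilde g_{*,T}-g_{*,T}|+\n(1+T)\le\kappa,
\]
then for $T\le t\le t_N$,
\[
|\tilde g_*-g_*|\le C\mathcal E_T,\qquad\tilde\Theta\ge(2B)^{-1},\qquad|\tilde r|\le Ce^{-\kappa(t-T)},\qquad|\tilde c|\le Cw.
\]
\end{lemma}

\begin{proof}
By \eqref{ntk}, $|r|\le Be^{-(t-T)/B}$, and hence $|c|\le Cw$. By \eqref{defect},
\[
\tfrac d{dt}\tilde r=-\tilde\Theta\tilde r+O(\n(1+t)|\tilde r|)
\]
while $\tilde r$ and $\tilde c/w$ are bounded, and the analogous equation holds for $\tilde g_*$. Recall that $\n(1+t)\le2N^{-1/8}$. Up to the first time at which $\tilde\Theta\ge(2B)^{-1}$ fails, this equation and \eqref{crude} give the stated bounds on $\tilde r$ and $\tilde c$ by continuation.

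Up to that time, $d=\tilde X-X$ and $\delta r=\tilde r-r$ satisfy
\begin{align*}
|\dot d|&\le Cw|r||d|+Cw|\delta r|+Cw^2\n(1+t)|\tilde r|,\\
\tfrac d{dt}|\delta r|&\le-B^{-1}|\delta r|+C\left(\ip{w^2|d|}+\n(1+t)\right)|\tilde r|.
\end{align*}
Here we used $|\tilde\Theta_{ab}-\Theta_{ab}|\le C\ip{w^2|d|}$, which also holds for $a=*$. Let $\ell(t)=1+C\int_t^\infty|r|$, and let $\ell$ be a bound for $\ell(T)$. Put $\Psi=\|d\|_{\ell(t)}+L|\delta r|$. The decrease of $\ell(t)$ absorbs the term $Cw|r||d|$. For a large constant $L$ we obtain
\[
\dot\Psi+|\delta r|\le C(\Psi+\n(1+t))\,e^{-\kappa(t-T)}.
\]
Gr\"onwall's inequality gives $\sup\Psi+\int|\delta r|\le C\mathcal E_T$. If $\mathcal E_T$ is small, the bound on $\tilde\Theta$ therefore never fails. Subtracting the equations for $\tilde g_*$ and $g_*$ and integrating gives the remaining claim.
\end{proof}

\begin{lemma}\label{L:tail}
Fix $B$. Outside an event of probability at most $1/N$, the following holds. If Lemma \ref{L:end} applies to the corrected SGD process with $T\le t_N/2$, then the residuals of SGD tend to zero, and its test output converges to a limit within $C\mathcal E_T+1/N$ of $\lim_tg_{*,t}$.
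\end{lemma}

\begin{proof}
By Lemmas \ref{L:noise} and \ref{L:end}, the SGD state at time $[t_N]$ satisfies $|r|\le e^{-\kappa t_N}$, $\hat\Theta\ge(3B)^{-1}$ and $\ip{|c|^3}\le C$. These conditions depend only on the past. Start SGD from any such state, and stop it when $S=\sum_kh|r_k|$ first exceeds $N^{-2}$.

Until then each neuron moves by at most $C\rho^{-1}(1+|c|)S$. Hence $\hat\Theta\ge(4B)^{-1}$, and $g_*$ moves by at most $CS$. A step on the sample $a$ changes $r_b$ by $-2h\hat\Theta_{ba}r_a+O(h^2|r|^2)$. Averaging over $a$, the conditional expectation of $|r_{k+1}|^2$ is at most $(1-\kappa h)|r_k|^2$. The stopped sum thus has $\E S\le Ce^{-\kappa t_N}$. By Markov's inequality the process is never stopped, except with probability at most $1/N$. In that case $\sum_k|r_k|<\infty$, and the claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:lazy}]
Let $X$ be the flow with the same label and spread as the network. Its initial outputs vanish because $\sigma$ is odd, and $\Theta_0\to\sigma'(0)^2K$. While $\Theta\ge\Theta_0/2$, we have $\int|r|\le C$, so every neuron moves by $O(1/\rho)$. Since $\rho\to\infty$, the bound on $\Theta$ holds for all time. Thus $\Gamma=\lim_tg_{*,t}$ exists and is bounded, and Lemma \ref{L:end} is available with $T=0$.

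Given the first layer, each initial output of the network is a sum of $N_2$ independent centered terms. Its second moment is at most $C\rho^2\epsilon^2/N_2$. With Lemma \ref{L:init}, this gives
\[
\E[\mathcal E_0^2;\Omega_N]\le C\left(N_1^{1-2\gamma_1}N_2^{1-2\gamma_2}+N^{-1}\right).
\]
Take $R>\sup|\Gamma|+1$. Outside an event of probability $C/N$, Lemma \ref{L:tail} shows that training succeeds and $|g_\infty-\Gamma|\le C\mathcal E_0+1/N$ whenever $\mathcal E_0\le\kappa$. The inequality also holds when $\mathcal E_0>\kappa$, because $g_\infty$ is bounded. Squaring and taking expectations completes the proof.
\end{proof}

\section{Proof of Proposition \ref{P:Gamma}}\label{A:passage}

From now on $\rho=1$. Let $X$ be the flow with spread $\epsilon\ge0$ and label $y$, and let $\nu=\epsilon+|y-y_*|>0$. Fix $A\ge2$. Let $\tilde X$ be a perturbed flow whose label $\tilde y$ and spread $\tilde\epsilon$ satisfy
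\begin{equation}\label{close}
|\tilde y-y|+\tilde\epsilon+\n\le A\nu.
\end{equation}
If $\tilde X$ comes from SGD, we also assume that $\nu\ge1/N$. Put $\chi(t)=\nu e^{\lambda t}$ and define $T$ by $\chi(T)=\delta$. The constant $\delta$ is chosen small depending on $A$, and then $\nu$ is required to be small depending on $\delta$. Note that $T\le t_N/2$.

\subsection{Passage Near the Saddle}

\begin{lemma}\label{L:near}
For $t\le T$ we have $|\tilde X_t-\bar X_t|\le C\chi(t)w$, with $C$ independent of $\delta$. The same holds for $X$.
\end{lemma}

\begin{proof}
Let $\Delta=\tilde X-\bar X$, and work up to the first time at which $\ip{|\Delta|^2}=\chi^{3/2}$. The functions $\phi_a$ and $\nabla\phi_a$ are affine in $c$, with coefficients whose derivatives are bounded. Their second-order Taylor remainders at $\bar X$ are therefore $O(|\Delta|^2)$ globally. With \eqref{defect}, this gives
\begin{equation}\label{taylor}
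\dot\Delta=D\Delta-H\ip\Delta+(\tilde y-y_*)\partial_yF(\bar X)+O\left(\n(1+t)+\nu^2+|\Delta|^2+\ip{|\Delta|^2}\right).
\end{equation}
The mean of $\Delta$ is propagated by $D-H$ and its centered part by $D$. By variation of constants, $x=|\Delta|/\chi$ satisfies
\[
x(t)\le Cw+C\int_0^t\chi x^2\,ds.
\]
Hence $x\le2Cw$ until the first time $t_w\ge0$ at which $\chi w\ge\kappa$, for a small $\kappa$. At that time $\tilde c$ is bounded. Afterwards \eqref{crude} gives
\[
|\Delta_t-\Delta_{t_w}|\le C(1+t-t_w)^2\le Ce^{\lambda(t-t_w)}\le C\chi(t)w.
\]
So $|\Delta|\le C\chi w$ for every neuron. If $\delta$ is small, then $\ip{|\Delta|^2}\le C\chi^2<\chi^{3/2}$, and the estimate continues up to $T$. The flow $X$ itself satisfies \eqref{close}.
\end{proof}

\begin{lemma}\label{L:below}For $t\ge T$ the flow $X$ satisfies $g_1\ge\kappa$, $g_2-g_1\ge\kappa$, $g_2\le C$ and $\Theta\ge\kappa$.
\end{lemma}

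\begin{proof}
For $X$ the remainder in \eqref{taylor} is $O(\chi^2w^2)$. By \eqref{melnikov},
\begin{equation}\label{exit}
X_T=X_*+\delta\zeta\mathbf e+(O(\delta^2)+o(1))w^2,\qquad\zeta=\frac{m(y-y_*)+\epsilon\,\psi^\circ\cdot\xi}\nu,
\end{equation}
where $o(1)$ refers to $\nu\to0$. By \eqref{transv}, $\ip{\zeta^2}\ge\kappa$. Since $\sigma(z_*+v)=1-v^2+O(|v|^3)$, at time $T$ we have
\[
g_2-g_1=c_*\delta^2(1-e_2^2)\ip{\zeta^2}+O(\delta^3)+o(1),\qquad r_1+r_2=O(\delta^2)+o(1).
\]
It follows that
\[
2|r_T|^2=(r_1+r_2)^2+(y_2-y_1-g_2+g_1)^2\le(y_2-y_1)^2-\kappa\delta^2.
\]
Now fix $\delta$. As $|r|$ is nonincreasing, $g=(g_1,g_2)$ stays in a disc centered at $(y_1,y_2)$ that has positive distance from the lines $g_1=g_2$ and $g_1=0$. This proves the first three bounds.

For a unit vector $v\in\R^2$ put $\vartheta=(1+\ip{c^2}^{1/2})\sqrt{v\cdot\Theta v}$. We claim that $\vartheta\ge\kappa$. Writing $\sigma(z)=(\sigma(z_1),\sigma(z_2))$, we have
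\[
v\cdot\Theta v\ge\ip{(v\cdot\sigma(z))^2}+\kappa\sum_av_a^2\ip{c^2\sigma'(z_a)^2}.
\]
In particular $|v\cdot g|\le\vartheta$. If $\vartheta$ is small, the bounds on $g$ force $|v_1|$, $|v_2|$ and $||v_1|-|v_2||$ to be bounded below. Then $|v\cdot s|\ge\kappa|s|$ for all $s\in\{0,\pm1\}^2$, and \eqref{sigma} gives
\[
|\sigma(z)|\le C|v\cdot\sigma(z)|+C\sum_a|v_a\sigma'(z_a)|.
\]
Multiplying by $|c|$ and averaging yields $|g|\le C\vartheta$, which proves the claim.

Finally, let $S(t)=\int_T^t\sqrt{r\cdot\Theta r}$, so that $\ip{c^2}^{1/2}\le C+S$. By \eqref{ntk} and the claim,
\[
-\frac d{dt}|r|\ge\frac{\kappa\dot S}{C+S}.
\]
Hence $S$ is bounded, and the claim gives $\Theta\ge\kappa$.
\end{proof}

By \eqref{ntk}, $r\to0$, and $\Gamma_\epsilon(y)$ exists and is uniformly bounded. We also require $R>\sup|\Gamma_\epsilon|+1$.

\subsection{Amplification of Perturbations}

\begin{lemma}\label{L:stab}
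There are $\ell,C,\kappa>0$, depending on $A$, such that the following holds for $0\le t_0\le T$. If
\[
\mathcal E:=\frac1\nu\left[e^{-\lambda t_0}\|\tilde X_{t_0}-X_{t_0}\|_\ell+e^{-\lambda t_0/2}(\n+|\tilde y-y|)\right]\le\kappa,
\]
then Lemma \ref{L:end} applies at time $T$, with $\mathcal E_T\le C\mathcal E$. Consequently, $|\Gamma_{\tilde\epsilon}(\tilde y)-\Gamma_\epsilon(y)|\le C\mathcal E$ if $\tilde X$ is a flow. If it comes from SGD, then outside the event of Lemma \ref{L:tail}, training succeeds and $|g_\infty-\Gamma_\epsilon(y)|\le C\mathcal E+1/N$.
\end{lemma}

\begin{proof}
Let $\chi_1(t)=\chi(t)+e^{-\kappa t}$, so that $\int_0^T\chi_1\le C$. By Lemma \ref{L:near}, the segment between $X_t$ and $\tilde X_t$ lies within $C\chi_1w$ of $X_*$. On it, $\nabla\phi_a$ and $\nabla^2\phi_a$ differ from their values at $X_*$ by $O(\chi_1w)$, and the residuals differ by $O(\chi_1)$. With $f=\n(1+t)+|\tilde y-y|$, the difference $d=\tilde X-X=(d_c,d_z)$ satisfies
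\[
\dot d=D_*d-H_*\ip d+O\left(\chi_1w\,(|d|+\ip{w|d|})+w^2f\right).
\]
Let $|\cdot|_M$ be the $\ell^1$ norm in an eigenbasis of $M$, and set $[d]=|\ip{d_c}|+|d_c-\ip{d_c}|+|d_z|_M$. The linear part of the equation does not increase the first two terms, and it increases the third at rate at most $\lambda$. Thus
\[
\tfrac d{dt}[d]\le\lambda[d]+C\chi_1w\,([d]+\ip{w[d]})+Cw^2f.
\]
Let $\ell_0\ge1$ be the exponent from Lemma \ref{L:end}, whose hypotheses on $X$, $c_T$ and $\tilde c_T$ hold by Lemmas \ref{L:near} and \ref{L:below}. Put $\ell(t)=\ell_0+C\int_t^T\chi_1$ and $\Phi=\ip{e^{\ell(t)w}[d]}$. The decrease of $\ell(t)$ absorbs the term $C\chi_1w[d]$, which gives
\[
\dot\Phi\le(\lambda+C\chi_1)\Phi+Cf.
\]
Take $\ell\ge\ell(0)$. Since $e^{\lambda T}=\delta/\nu$, Gr\"onwall's inequality yields $\Phi(T)\le C\mathcal E$. Finally, $\mathcal E_T\le C(\Phi(T)+f(T))$, and $f(T)\le C\mathcal E$ because $1+T\le Ce^{\lambda T-\lambda t_0/2}$.
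\end{proof}

\subsection{Identification of the Jump}

We use Lemma \ref{L:stab} with $A=2$ and $t_0=0$. Comparing nearby labels shows that $\Gamma_\epsilon$ is $C/\epsilon$-Lipschitz. Comparing the spreads $0$ and $\epsilon$ shows that
\begin{equation}\label{tozero}
|\Gamma_\epsilon(y)-\Gamma_0(y)|\le\frac{C\epsilon}{|y-y_*|}
\end{equation}
whenever the right-hand side is small.

Now let $\epsilon=0$, so that all neurons coincide. By \eqref{exit}, $z_1(T)-z_*$ is small and has the sign of $m(y-y_*)$. For $t\ge T$, Lemma \ref{L:below} gives $0<\sigma(z_1)/\sigma(z_2)=g_1/g_2\le1-\kappa$. Hence $0<|\sigma(z_1)|\le1-\kappa$. By continuity, $z_1$ remains in $(0,z_*-\kappa]$ or in $[z_*+\kappa,\pi)$, according to that sign, and so does its limit.

In the limit $c\sigma(z_1)=y$. Therefore $\Gamma_0(y)=y\varphi(z_1(\infty))$, where $\varphi(z)=\sigma(z/3)/\sigma(z)$. The function
\[
\frac{z\sigma'(z)}{\sigma(z)}=\frac z2\cot\frac z2-\frac{3z}2\tan\frac z2
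\]
is strictly decreasing on $(0,\pi)$, so $\varphi$ is strictly increasing there. This proves \eqref{jump} for $\epsilon=0$ and small $\nu_0$, with $\Gamma_*=y_*\varphi(z_*)$ and $\varsigma=\operatorname{sign}m$. By \eqref{tozero} it extends to $\epsilon>0$, after halving $\kappa_0$ and taking $A_0$ large. This completes the proof of Proposition \ref{P:Gamma}.\qed

\section{Proof of Theorems \ref{T:main} and \ref{T:shift}}\label{A:final}

Here $\epsilon=N_1^{1/2-\gamma_1}$, and we write $j_N=N^{-1/2}/\nu_N\le1$.

\subsection{The Upper Bound}

Suppose that $\nu=\epsilon+|y-y_*|\ge N^{-1/2}$. Apply Lemma \ref{L:stab} with $A=2$, $t_0=0$ and equal labels and spreads. Condition \eqref{close} holds whenever $\mathcal E\le1$, and Lemma \ref{L:init} gives $\E[\mathcal E^2;\Omega_N]\le C/(N\nu^2)$. Since $g_\infty$ is bounded,
\begin{equation}\label{L2}
\P(\text{training fails})+\E|g_\infty-\Gamma_\epsilon(y)|^2\le\frac C{N(\nu_N+|y-y_*|)^2}.
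\end{equation}
For $\nu<N^{-1/2}$ this bound is trivial. This proves \eqref{upper}.

\subsection{Identification of the Fluctuations}

With the derivatives of $F$ evaluated along $\bar X$, define
\[
\Xi_1=\frac1m\int_0^\infty\psi\cdot\partial_pF\,(\hat p-p)\,dt,\qquad
\Xi_2=\frac1m\int_0^\infty\omega\,\psi\cdot G(\bar X)\,dt,\qquad\Xi=\Xi_1+\Xi_2.
\]
These two variables are independent. The multinomial and Lindeberg central limit theorems give the Gaussian limits in Theorem \ref{T:shift}. Their variances are positive by the second and third properties in \eqref{transv}.

Let $V$ solve
\[
\dot V=(D-H)V+\partial_pF\,(\hat p-p)+\omega G(\bar X)-\Xi\,\partial_yF,\qquad V_0=0.
\]
The choice of $\Xi$ makes the coefficient in \eqref{melnikov} vanish. In the variation of constants formula, the unstable component of $V_t$ is therefore an integral over $[t,\infty)$, and the stable components are integrals over $[0,t]$. All three kernels decay exponentially away from $t$. Writing $\omega=\dot\beta+\beta$ and integrating by parts gives
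\begin{equation}\label{Vbound}
|\Xi|\le C\n,\qquad|V_t|\le C(1+t)\n.
\end{equation}

Fix $t_0$. On $[0,t_0]$, the weights $c$ and the residuals are bounded deterministically, so the vector fields and their derivatives are Lipschitz. By \eqref{change} and Gr\"onwall's inequality, SGD with label $y$ and the flow $X$ with the same spread and a bounded label $y'$ satisfy
\begin{equation}\label{finite}
|X^N-X|\le C_{t_0}\left(\epsilon|\tilde\xi-\xi|+\epsilon\langle|\tilde\xi-\xi|\rangle+\n+|y'-y|\right).
\end{equation}
In the same way, $|X^N-\bar X|\le C_{t_0}(\epsilon|\tilde\xi|+\epsilon\langle|\tilde\xi|\rangle+\n+|y-y_*|)$.

Now let $|y-y_*|=O(\nu_N)$, take $y'=y+\Xi$, and put $d=X^N-X$. On $[0,t_0]$ both states are within $O_\P(\nu_N)w$ of $\bar X$, and $\ip{w|d|}=O_\P(N^{-1/2})$. Taylor expansion in \eqref{sgd} gives
\[
\tfrac d{dt}(d-V)=D(d-V)-H\ip{d-V}+\omega\left[\hat G(X^N_{[t]})-G(\bar X_t)\right]+\mathcal R,\qquad\ip{|\mathcal R|}=O_\P(\nu_NN^{-1/2}).
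\]
For each neuron, the bracket depends only on the initialization and earlier samples, and its second moment is $O(\nu_N^2)$. The integral of this term is thus a martingale at grid times, and its supremum has $L^2$ norm $O(\nu_N\sqrt h)$. Gr\"onwall's inequality and Lemma \ref{L:init} give
\[
\ip{|d_{t_0}-V_{t_0}|}=O_\P(\nu_NN^{-1/2}\log N).
\]
Since $\nu_N\le2N^{1/2-\gamma_1}$, \eqref{holder} yields
\begin{equation}\label{early}
\|d_{t_0}-V_{t_0}\|_\ell=o_\P(N^{-1/2})\qquad\text{for every }\ell.
\end{equation}

Let $\nu=\epsilon+|y+\Xi-y_*|$, and consider the event
\[
\Omega_N\cap\{\n\le LN^{-1/2},\ \nu\ge\nu_N/L\}.
\]
Its probability is at least $1-C/L-o(1)$, uniformly in $y$. Indeed, $\nu\ge\nu_N/2$ if $\epsilon\ge N^{-1/2}$, and otherwise we use the Gaussian limits. On this event \eqref{close} holds with $A$ depending only on $L$. Also $\nu\to0$, so $t_0\le T$ for large $N$.

Lemma \ref{L:stab} is a pathwise statement, so it applies with the random label $y+\Xi$. By \eqref{defect}, Lemma \ref{L:near}, \eqref{Vbound} and \eqref{early},
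\[
\|\tilde X_{t_0}-X_{t_0}\|_\ell\le C_L(1+t_0)N^{-1/2}+o_\P(N^{-1/2}),
\]
where $C_L$ does not depend on $t_0$. Hence
\[
\mathcal E\le C_L\,j_N\left(e^{-\lambda t_0/2}+o_\P(1)\right).
\]
Letting $N$, then $t_0$, and then $L$ tend to infinity proves Theorem \ref{T:shift}. It also shows that training succeeds with probability tending to one, uniformly for $|y-y_*|=O(\nu_N)$. Together with \eqref{L2}, this gives the same conclusion uniformly on $I$.

\subsection{The Lower Bound}

Let $b=(A_0+1)\nu_N$ and $W=[y_*-b,y_*+b]$. Take two independent runs, marked by the absence or presence of a prime, and let
\[
\mathcal A=\{|\Xi|\le N^{-1/2},\ |\Xi'|\le N^{-1/2},\ \Xi-\Xi'\ge N^{-1/2}\}.
\]
The Gaussian limits give $\P(\mathcal A)\ge\kappa$. On $\mathcal A$, \eqref{jump} gives
\[
\varsigma\int_W\left[\Gamma_\epsilon(y+\Xi)-\Gamma_\epsilon(y+\Xi')\right]dy
=\varsigma\int_{\Xi'}^{\Xi}\left[\Gamma_\epsilon(y_*+b+s)-\Gamma_\epsilon(y_*-b+s)\right]ds\ge\frac{2\kappa_0}{\sqrt N}.
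\]
Since $\Gamma_\epsilon$ is bounded and $C/\epsilon$-Lipschitz, $|\Gamma_\epsilon(y+\Xi)-\Gamma_\epsilon(y)|\le Cj_N$ on $\mathcal A$. By \eqref{L2}, the variables $j_N^{-1}(g_\infty-\Gamma_\epsilon(y+\Xi))\mathbf 1_{\mathcal A}$ are then bounded in $L^2$. By Theorem \ref{T:shift} they tend to zero in $L^1$, uniformly on $W$, and the same is true for the second run. As $|W|j_N\asymp N^{-1/2}$, we conclude that
\[
\int_W\E|g_\infty-g_\infty'|\,dy\ge\frac\kappa{\sqrt N}.
\]
The Cauchy--Schwarz inequality and the identity $\E|g_\infty-g'_\infty|^2=2\Var_yg_\infty$ give \eqref{lower}. The orders of the supremum and of the integral over $I$ follow from \eqref{upper} and \eqref{lower}.

The independence of the runs was used only in that identity and to bound $\P(\mathcal A)$. The bound on $\P(\mathcal A)$ remains true if $N_2\le N_1$ and the runs share their initialization, or if $N_1\le N_2$ and they share their samples. The identity then holds for the expected conditional variance. This proves Remark \ref{R:cond}.

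Finally, suppose that $N_1^{2\gamma_1-1}\ge N$, so that $\epsilon\le N^{-1/2}$. Each of the events $\{\pm\Xi\ge A_0N^{-1/2}\}$ has probability at least $\kappa$. By \eqref{jump} and Theorem \ref{T:shift} at $y=y_*$, so does each of the events $\{\pm(g_\infty-\Gamma_*)\ge\kappa_0/2\}$, after decreasing $\kappa$. Hence $\Var_{y_*}g_\infty\ge1/C$, which completes the proof of Theorem \ref{T:main}.\qed

\end{document}
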